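\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{A Short Proof of Termination and Accuracy for the Mixed Strategy Hypercube Algorithm in Discounted Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Burkov and Chaib-draa (2010) on discounted repeated games with finitely many players and actions. The theorem says that their hypercube algorithm, with its subproblems solved exactly, stops and returns a non-empty set of hypercubes. Each of these yields a finite automaton that is an $\epsilon$-equilibrium and falls short of the hypercube's payoffs by at most~$\epsilon$.

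One telescoping sum replaces the original analysis of equilibrium graphs and deviation graphs. It bounds the payoff of obeying and the payoff of every deviation at once, and it covers both mixed strategy formulations, with and without public correlation.

The programs printed in the original paper contain sign conditions that its text does not call for. We prove the theorem for arbitrary payoffs without these conditions, and for non-negative payoffs with them. If they are kept and payoffs are negative, only non-emptiness can fail, and we show that it sometimes does.
\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that meet repeatedly can sustain behavior that would not be rational in a single encounter, because today's actions determine what each is promised for tomorrow. An agent with finite memory can keep track of only finitely many promises. An algorithm that designs strategies for such agents therefore rounds the promises, and its analysis must show that the rounding errors do not add up to much.

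Prisoner's Dilemma (Figure~\ref{fig:PD}) illustrates the case with no rounding. Take the grim trigger automaton and a discount factor $\gamma\geq 1/3$. Label the cooperative state with $2$ and the punishment state with $0$. In either state, compare the current label with $(1-\gamma)$ times a player's stage payoff plus $\gamma$ times the next label. The two are equal if the player obeys, and the label is at least as large if the player deviates. Summing over time, obedience earns exactly the initial label and no strategy earns more.

\begin{figure}[h]
\centering
\begin{tabular}{c|cc}
 & $C$ & $D$\\ \hline
$C$ & $2,2$ & $-1,3$\\
$D$ & $3,-1$ & $0,0$
\end{tabular}
\caption{Stage payoffs in Prisoner's Dilemma.}\label{fig:PD}
\end{figure}

\citet{bc2010a} proposed an algorithm that builds automata for general repeated games, using small hypercubes of payoff profiles as states. Their main result (their Theorem~2) guarantees that the algorithm terminates with a non-empty output and that the automata are accurate. Its proof has six lemmas, two of which unroll long chains of inequalities along paths and cycles of the automaton.

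In this paper, we show that the argument just given for grim trigger is enough. Label each hypercube with its lowest corner. The one-period comparisons then hold up to the side length of the hypercubes, and it remains only to sum them. The one game theoretic result we use is the existence of a Nash equilibrium in the stage-game.

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:previous} discusses earlier work. Section~\ref{sec:algorithms} restates the algorithms, including a correction that the printed programs need when payoffs can be negative. The theorem and its entire proof are in Section~\ref{sec:theory}. Section~\ref{sec:discussion} collects a few consequences.

\section{Problem Statement}\label{sec:problem}

\subsection{Stage-Game}
There are $n$ players. Player~$i$ has a finite action set $A_i$ and a payoff function $r_i$ on $A\equiv\times_i A_i$, extended to mixed action profiles $\alpha$ by expectation. We write $\supp\alpha_i$ for the support of $\alpha_i$, and put $\underline r\equiv\min_{a,i}r_i(a)$ and $\bar r\equiv\max_{a,i}r_i(a)$. By \citet{nash1950}, the stage-game has an \emph{equilibrium}: a profile $\alpha$ such that $r_i(a_i,\alpha_{-i})\leq r_i(\alpha)$ for all $i$ and $a_i$, with equality when $a_i\in\supp\alpha_i$.

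\subsection{Repeated Game}
The stage-game is played at $t=0,1,\ldots$, and everyone observes the realized action profiles $a^t$. Under \emph{public correlation}, everyone also observes an independent uniform signal between consecutive periods. A strategy assigns a mixed action to each observed history. Given $\gamma\in[0,1)$, a strategy profile $\sigma$ gives player~$i$ the payoff
\[
u_i^\gamma(\sigma)\equiv\E\Big[(1-\gamma)\sum_{t\geq0}\gamma^t r_i(a^t)\Big].
\]
The profile is an \emph{$\epsilon$-equilibrium} if no player can gain more than $\epsilon$ by changing strategy alone. It is a \emph{subgame-perfect} $\epsilon$-equilibrium if this holds after every history.

\subsection{Strategy Profile Automata}
An automaton has a set of states, an initial state, a mixed action profile for each state, and a transition rule. The rule determines the next state from the current state, the realized action profile and the public signal, if there is one. For the strategy profile $\sigma$ that an automaton implements, put
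\[
v_i\equiv u_i^\gamma(\sigma),\qquad
g_i\equiv\sup_{\sigma_i'}u_i^\gamma(\sigma_i',\sigma_{-i}).
\]
The supremum is over all strategies of player~$i$, with no bound on memory.

\subsection{Problem Statement}
Given $\epsilon>0$, we have to show that the algorithm of Section~\ref{sec:algorithms} stops with a non-empty set of hypercubes. We also have to show that each of them yields a finite automaton for which $g_i-v_i\leq\epsilon$ and $v_i$ is at most $\epsilon$ below the hypercube, for all~$i$.

\section{Previous Work}\label{sec:previous}

Three lines of work are relevant. The first describes equilibrium payoffs recursively. \citet{abreu1990} showed that a bounded set consists of equilibrium payoffs if each of its points can be enforced with promises taken from the same set. \citet{judd2003} made this into a numerical method for pure strategies, and \citet{berg2017} construct mixed strategy equilibria in a related way. The use of one punishment per player goes back to \citet{abreu1988}.

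The second line discretizes the promises. \citet{kalai1988} approximate a given subgame-perfect equilibrium by a finite automaton, merging histories whose continuation payoffs are close. \citet{gan2025} analyze a grid method for correlated equilibria of stochastic games. The closest work is that of \citet{bc2010a}, to whom the algorithms and the theorem below are due. They return to the method in \citet{bc2010b,bc2015}. Our comparisons and references to numbered items concern the arXiv version, which contains the only full proof that we have examined. That proof has three features that we avoid:
\begin{enumerate}
\item Obedience and deviation are treated by separate computations (Lemmas~4 and~5 there), each divided into a cyclic and a non-cyclic part.
\item Play is represented as one path that runs into a cycle. This calls for a description of the best deviation, and it leaves out the branching caused by mixed actions and public signals.
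\item Lemmas~1 and~5 there argue from the exact incentive condition of self-generation, which is not among the constraints of the mixed strategy programs.
\end{enumerate}

The third line supplies our tool. In a discounted Markov decision process, the value of a policy differs from any given function of the state by a discounted sum of one-step residuals. This standard identity underlies potential-based reward shaping \citep{ng1999} and the performance difference lemma \citep{kakade2002}. What we add is the observation that, for the hypercube origins, the residuals can be read directly from the constraints that the algorithm checks.

\section{The Algorithms}\label{sec:algorithms}

This section restates the algorithms of \citet{bc2010a}. They maintain a finite set $C$ of closed hypercubes $c=o^c+[0,l]^n$, with origins $o^c$ and a common side length~$l$. Let $W$ be the union of the hypercubes and $\co W$ its convex hull, and put
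\[
\underline w_i\equiv\min_{c\in C}o_i^c=\min_{x\in\co W}x_i .
\]
The \emph{basic algorithm} (their Algorithm~1) has four steps.
\begin{enumerate}
\item Let $C$ consist of the single hypercube $[\underline r,\bar r]^n$.
\item Test the hypercubes one at a time against the current $C$, and withdraw each one that fails. If $C$ becomes empty, stop with failure.
\item If Step~2 withdrew a hypercube, go to Step~2.
\item If every hypercube is completed, return $C$. Otherwise, split each hypercube into $2^n$ hypercubes of side $l/2$ and go to Step~2.
\end{enumerate}
The test (\textsc{CubeSupported}) and the meaning of ``completed'' (\textsc{CubeCompleted}) are given below. The original pseudocode checks completion during Step~2, but uses the answer only when nothing was withdrawn.

As in the original analysis, the mathematical programs and the computation of $v_i$ and $g_i$ for a finite automaton are treated as exact, terminating subroutines. All free choices are made by an arbitrary fixed rule. The programs are mixed integer linear for two players and polynomial for more, which makes no difference to the proof.

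\subsection{Mixed Strategy Equilibria}
Without public correlation, $W$ is written as a finite union of closed hyperrectangles (the clusters), which we call \emph{regions}. The test for $c$ searches for a mixed action profile $\alpha$, sets $Y_i$ with $\supp\alpha_i\subseteq Y_i\subseteq A_i$, and a real promise $w_i(a_i)$ for every player and action. Writing
\[
w_i'(a_i)\equiv(1-\gamma)r_i(a_i,\alpha_{-i})+\gamma w_i(a_i),
\qquad w(a)\equiv(w_1(a_1),\ldots,w_n(a_n)),
\]
it requires that
\begin{itemize}
\item[(T1)] $o_i^c\leq w_i'(a_i)\leq o_i^c+l$ for $a_i\in Y_i$;
\item[(T2)] $w_i'(a_i)\leq o_i^c$ and $\underline w_i\leq w_i(a_i)\leq\underline w_i+l$ for $a_i\notin Y_i$;
\item[(T3)] one region contains all the points $w(a)$ with $a\in\times_iY_i$.
\end{itemize}
The hypercube \emph{passes} if a solution exists. This is their Algorithm~3, with $Y_i$ the set of actions whose indicator variable equals~$1$. Their objective function only selects among solutions, and any solution will do for us.

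\subsection{Public Correlation}
With public correlation (their Algorithm~4), the test is the same, except that the only region is $\co W$.

\subsection{Sign Conditions}\label{subsec:sign}
Read literally, constraints (4) and (5) of the printed programs also impose
\begin{itemize}
\item[(S)] $w_i'(a_i)\geq0$ for $a_i\notin Y_i$ and, with public correlation, $w_i(a_i)\geq0$ for $a_i\in Y_i$.
\end{itemize}
These conditions are a side effect of the encoding by indicator variables; the accompanying text does not ask for them. If $\underline r\geq0$, which can be arranged by adding a constant to all payoffs, they follow from (T2) and (T3), because every promise is at least $\underline r$.

For negative payoffs, they can empty $C$. Suppose that $\bar r<0$. Then (S) and (T2) force $Y_i=A_i$. With public correlation, (S) now contradicts (T3), so the initial hypercube fails. Without it, take $\gamma=0$, $\epsilon<1$ and $r_2\equiv-2$, and give player~1 two actions that always pay $-1$ and $-2$. The initial hypercube $[-2,-1]^2$ is not completed, and after the split (T1) cannot hold for both actions.

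We therefore take (T1)--(T3) as the test. Theorem~\ref{thm:main} also says what holds if (S) is kept.

\subsection{Computing Strategies}\label{subsec:automaton}
Suppose that every hypercube of $C$ passes, and fix a solution for each. For each player~$i$, fix a punishment hypercube $c^i\in C$ whose origin has $i$th coordinate $\underline w_i$. The automaton $M_c$ (their Algorithm~5) has hypercubes as states and starts in~$c$. In a state with solution $(\alpha,w)$, it plays $\alpha$. After the outcome $a$, it moves as follows.
\begin{itemize}
\item[(a)] If $a_j\in\supp\alpha_j$ for all $j$, it draws a point $x\in W$ with mean $w(a)$ and moves to a hypercube containing $x$. Without public correlation, $w(a)\in W$ and simply $x=w(a)$. With it, $w(a)$ is a finite convex combination of points of $W$, and the signal selects one of them.
\item[(b)] If $a_i\notin\supp\alpha_i$ for exactly one player $i$, it moves to $c^i$.
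\item[(c)] Otherwise, it moves to an arbitrary state.
\end{itemize}
The construction starts from $c,c^1,\ldots,c^n$, processes each state it reaches once, and ends when no unprocessed state is left.

\subsection{Stopping Criterion}
A hypercube $c$ is \emph{completed} if $M_c$ falls short of no point of $c$ by more than $\epsilon$ and is an $\epsilon$-equilibrium. That is,
\begin{equation}\label{eq:stop}
o_i^c+l-v_i\leq\epsilon\quad\text{and}\quad g_i-v_i\leq\epsilon\qquad\text{for all }i.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[\citealp{bc2010a}, Theorem~2]\label{thm:main}
Take any finite stage-game, $\gamma\in[0,1)$ and $\epsilon>0$. Run the basic algorithm with the test (T1)--(T3), with or without public correlation. Then:
\begin{itemize}
\item[(1)] the algorithm stops after finitely many steps;
\item[(2)] the set $C$ is never empty;
\item[(3)] for each $c$ in the final set $C$, the construction of $M_c$ stops and gives a finite automaton with $o_i^c-v_i\leq\epsilon$ and $g_i-v_i\leq\epsilon$ for all $i$.
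\end{itemize}
If (S) is added to the test, then (1) and (3) still hold, and (2) holds provided that $\underline r\geq0$.
\end{theorem}

We use two lemmas. The first follows the original idea of tracking a stage-game equilibrium, and checks it against the actual constraints.

\begin{lemma}\label{lem:nonempty}
If $\alpha$ is a stage-game equilibrium, then $x\equiv r(\alpha)$ stays in $W$ throughout the run.
\end{lemma}

\begin{proof}
Initially $x\in W$, and splitting does not change $W$. So it suffices to show that a hypercube $c\in C$ containing $x$ passes. Put
\[
b_i(a_i)\equiv(1-\gamma)r_i(a_i,\alpha_{-i})+\gamma x_i,
\qquad Y_i\equiv\{a_i: b_i(a_i)\geq o_i^c\}.
\]
We have $b_i\leq x_i$, with equality on $\supp\alpha_i$, so $\supp\alpha_i\subseteq Y_i$. Promise $x_i$ on $Y_i$ and $\underline w_i\leq x_i$ elsewhere. On $Y_i$ we get $o_i^c\leq w_i'=b_i\leq x_i\leq o_i^c+l$, which is (T1). Elsewhere $w_i'\leq b_i<o_i^c$, which gives (T2). Every point in (T3) equals $x$, and some region contains $x$.
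\end{proof}

\begin{lemma}\label{lem:telescope}
If every hypercube of $C$ passes, then for each $c\in C$ and each player $i$ the automaton $M_c$ satisfies
\[
o_i^c-\frac{\gamma l}{1-\gamma}\;\leq\;v_i\;\leq\;g_i\;\leq\;o_i^c+\frac{l}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Let player~$i$ use any strategy $\sigma_i'$ while the others follow $M_c$. Let $q^t$ be the state at period $t$, and put
\[
d^t\equiv(1-\gamma)r_i(a^t)+\gamma o_i^{q^{t+1}}-o_i^{q^t}.
\]
The origins are bounded and $q^0=c$, so telescoping gives
\begin{equation}\label{eq:telescope}
u_i^\gamma(\sigma_i',\sigma_{-i})=o_i^c+\sum_{t\geq0}\gamma^t\E[d^t].
\end{equation}
Condition on $q^t=q$ and $a_i^t=a_i$. Let $(\alpha,w)$ be the solution for $q$, and let $m$ be the conditional mean of $o_i^{q^{t+1}}$. The other players draw their actions from $\alpha_{-i}$, independently of $a_i^t$. By the definition of $w_i'$,
\begin{equation}\label{eq:residual}
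\E[d^t\mid q,a_i]=\big[w_i'(a_i)-o_i^q\big]-\gamma\big[w_i(a_i)-m\big].
\end{equation}

If $a_i\in\supp\alpha_i$, both brackets lie in $[0,l]$. For the first, this is (T1). For the second, rule~(a) applies: whatever the others draw, $x_i$ has mean $w_i(a_i)$, and $0\leq x_i-o_i^{q^{t+1}}\leq l$.

If $a_i\notin\supp\alpha_i$, the first bracket is at most $l$, by (T1) or (T2). The second is non-negative, because $m=\underline w_i$ by rule~(b), and $w_i(a_i)\geq\underline w_i$ by (T2) or (T3).

Hence $\E[d^t]\leq l$ for every strategy $\sigma_i'$, and $\E[d^t]\geq-\gamma l$ when player~$i$ obeys. Substitute these bounds in~(\ref{eq:telescope}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:nonempty} gives (2).

Whenever Step~4 is reached, every hypercube has just passed against the current $C$. By Lemma~\ref{lem:telescope}, both differences in~(\ref{eq:stop}) are then at most $(1+\gamma)l/(1-\gamma)$. So no split occurs once
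\begin{equation}\label{eq:threshold}
l\leq\frac{1-\gamma}{1+\gamma}\,\epsilon .
\end{equation}
Each split halves $l$, so there are finitely many splits, and finitely many hypercubes are ever created. Every execution of Step~2 but the last either withdraws a hypercube or is followed by a split. This proves (1).

When $C$ is returned, it is finite and all its hypercubes pass, so the construction of $M_c$ ends with at most $|C|$ states. The inequalities in (3) follow from~(\ref{eq:stop}), which Step~4 has just checked.

Finally, the proofs of (1) and (3) use only that the chosen solutions satisfy (T1)--(T3), so adding (S) does not affect them. If $\underline r\geq0$, then (S) is redundant and (2) holds as well.
\end{proof}

\section{Discussion}\label{sec:discussion}

Equations~(\ref{eq:telescope}) and~(\ref{eq:residual}) do the work of the two graph analyses in the original proof. Because~(\ref{eq:telescope}) holds for every strategy, we never have to identify a best deviation or appeal to the one-shot deviation principle. Randomized transitions enter only through the mean $m$, so public correlation needs no separate argument.

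The proof also gives slightly more than the theorem states. The side length in~(\ref{eq:threshold}) is larger than the original threshold $(1-\gamma)\epsilon/2$. The payoff guarantee is two-sided, since Lemma~\ref{lem:telescope} implies $|x_i-v_i|\leq l/(1-\gamma)$ for every $x\in c$. Moreover, from any state $q$ the automaton $M_c$ continues as $M_q$, and $q$ is completed too. Each returned automaton is therefore a subgame-perfect $\epsilon$-equilibrium.

Two topics of the original paper lie outside its main theorem and are not treated here. One is the pure strategy formulation, whose output can be empty when the stage-game has no pure equilibrium. The other is the question of which exact subgame-perfect equilibrium payoffs remain in $W$, beyond the stationary ones of Lemma~\ref{lem:nonempty}.

\end{document}
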